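\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Leb}{\mathbb{L}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\1}{\mathbf{I}}
\newcommand{\kA}{\mathfrak{A}}
\newcommand{\kM}{\mathfrak{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp adaptive rates in $\Leb^p$ for regression on a Brownian path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the regression of a real response on a Brownian path over the classes of \citet{BK}: the Wiener--Itô kernels are $s$-Hölder and the norm of the $\ell$-th chaos decays like $e^{-\gamma\ell}$. For every $s>0$ and Hölder radii with bounded successive ratios, we determine the minimax $\Leb^p$ prediction risk up to constant factors. Its order is the same for all $2\le p<1+e^{2\gamma}$, and its logarithm is equivalent to $-\sqrt{s\log n\log\log n}$. For larger $p$ the risk does not tend to zero. One estimator attains the rate for all $p$ in this range, with no knowledge of the class and with a noise that only has a finite variance. When $p>2$, no linear estimator attains it. The same estimator adapts to finite expansions of unknown length without logarithmic loss.
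\end{abstract}

\section{Introduction}

Nonparametric regression on a random curve is a central problem of functional data analysis \citep[see][]{FV}. We consider the model
\[
Y=m(W)+\varepsilon,
\]
where $W$ is a standard Brownian motion on $[0,1]$ and $\varepsilon$ is an independent centered noise. The mapping $m$ has to be recovered from independent copies of $(Y,W)$.

When $m$ is only Hölder for a metric on paths, the rates are governed by small ball probabilities and are logarithmic \citep[see][]{CR}. Faster rates hold when smoothness is imposed on the kernels of a chaos expansion. This approach is due to \citet{CT}, who obtained a quadratic risk bound of the form $\exp(-c\sqrt{\log n\log\log n})$ for a Poisson covariate and a bounded response. Finite Poisson expansions were treated by \citet{CKM}. For a Brownian covariate the expansion reads
\begin{equation}\label{eq:chaos}
m(W)=a+\sum_{\ell\ge1}\frac1{\ell!}I_\ell(f_\ell)(W),
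\end{equation}
where $a=\e Y$, the kernel $f_\ell$ is symmetric on $\Delta_\ell=[0,1]^\ell$, and $I_\ell$ is the multiple Wiener--Itô integral.

\citet{BK} assume that the $f_\ell$ are Hölder and that $\sum_\ell e^{2\gamma\ell}\|f_\ell\|^2/\ell!\le M^2$. For a common smoothness $s<s^*$ and bounded radii, they bound the $\Leb^p$ risk by a multiple of
\begin{equation}\label{eq:BK}
(\log n)^{1/2}\exp\Big(-\frac s2\sqrt{\log n}\Big).
\end{equation}
They require $2\gamma>\max(2s^*+\log(p-1),\log3)$ and $\e|\varepsilon|^p<\infty$. Their bandwidths depend on the class, and they give no lower bound for it. For expansions of known finite length they find the minimax rate, and they adapt to the smoothness up to a logarithmic factor. More recently, \citet{HSSWZ} and \citet{BaK} have analysed regression on paths through signatures, under quadratic loss and over other classes. We know of no improvement of~\eqref{eq:BK}.

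We prove that, in this setting, the minimax risk has the exact order
\begin{equation}\label{eq:psi}
\psi_n=\bigg(\sum_{\ell\ge1}\frac{\Lambda_\ell^2}{\ell^{2\kappa}\,\ell!}\,n^{-\frac{2s}{2s+\ell}}\bigg)^{1/2},
\qquad
\kappa=\begin{cases}s/2&\text{if }s\le1,\\ \lceil s\rceil-1&\text{if }s>1,\end{cases}
\end{equation}
where the $\Lambda_\ell$ are the Hölder radii. This holds whenever $2\gamma>\log(p-1)$, and that condition is necessary.

The main point is that $\psi_n$ does not depend on $p$. The orders that dominate~\eqref{eq:psi} tend to infinity with $n$, so the usual passage from $\Leb^2$ to $\Leb^p$ by hypercontractivity costs an unbounded factor $(p-1)^{\ell/2}$. We show that every linear estimator does lose a factor exponential in $\ell$. However, a chaos has a large $\Leb^p$ norm only if its kernel correlates with a product of functions of fewer variables, and such correlations can be estimated faster than the kernel itself. Our estimator exploits this through constraints in operator norm.

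Section~\ref{sec:2} defines the classes and the risks, and Section~\ref{sec:3} constructs the estimator. The results are stated in Section~\ref{sec:4} and proved in Section~\ref{sec:5}.

\section{Statistical framework}\label{sec:2}

\subsection{Model}

Throughout, $\sigma^2=\e\varepsilon^2\in(0,\infty)$. We write $\|\cdot\|$ for the norm of $L^2(\Delta_\ell)$ and $|\cdot|$ for the Euclidean norm. The $\Leb^p$ norm under the Wiener measure, with the data held fixed, is $\|\cdot\|_p$. The following classes are those of \citet{BK}.

\begin{definition}
Write $s=q+\beta$ with $q\in\{0,1,\dots\}$ and $0<\beta\le1$. The ball $\cH_\ell(s,\Lambda)$ consists of the symmetric, $q$ times differentiable functions $f$ on $\Delta_\ell$ such that
\[
\sum_{|\alpha|=q}|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\Lambda|x-y|^\beta,\qquad x,y\in\Delta_\ell,
\]
where $|\alpha|=\sum_i\alpha_i$ for a multi-index $\alpha$.
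\end{definition}

\begin{definition}
Let $s=(s_\ell)$ and $\Lambda=(\Lambda_\ell)$ be positive sequences and let $\gamma,M>0$. The class $\kA(s,\Lambda,\gamma,M)$ consists of the mappings~\eqref{eq:chaos} with $a\in\R$, $f_\ell\in\cH_\ell(s_\ell,\Lambda_\ell)$ for all $\ell$, and
\begin{equation}\label{eq:growth}
\sum_{\ell\ge1}\frac{e^{2\gamma\ell}}{\ell!}\|f_\ell\|^2\le M^2.
\end{equation}
In the class $\kM(s,\Lambda,L,M)$, condition~\eqref{eq:growth} is replaced by $\|f_\ell\|^2\le M^2\ell!$ for $\ell\le L$ and $f_\ell=0$ for $\ell>L$.
\end{definition}

A constant sequence $s$ is identified with its value.

\subsection{Minimax and adaptive framework}

Since the sample will be split, we denote its size by $2n$. This convention changes the rates below by bounded factors only. For an estimator $\tilde m$ based on $(Y_i,W_i)_{i\le2n}$, a class $\kM$ and $p\ge2$, put
\[
R_p(\tilde m,m)=\big(\e\|\tilde m-m\|_p^p\big)^{1/p},\qquad
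R_p(\tilde m,\kM)=\sup_{m\in\kM}R_p(\tilde m,m).
\]
The minimax risk is $\Phi_n(\kM,p)=\inf_{\tilde m}R_p(\tilde m,\kM)$. We look for one estimator whose risk is $O(\Phi_n(\kM,p))$ for many classes $\kM$ and exponents $p$ at once.

An estimator is \emph{linear} if $\tilde m=\sum_iY_iA_i$, where the mappings $A_i$ may depend on $W_1,\dots,W_{2n}$ but not on the responses. With deterministic tuning parameters, the estimators of \citet{BK}, least squares and kernel ridge regression are all linear.

\section{Estimator construction}\label{sec:3}

We cut each kernel into finite dimensional blocks. In each block we build a confidence set from an empirical mean and select its smallest element.

\subsection{Classical properties of the chaos}

The facts recalled here can be found in \citet{NP}. Put $J_\ell=I_\ell/\sqrt{\ell!}$ and $\theta_\ell=f_\ell/\sqrt{\ell!}$, so that $m=a+\sum_{\ell\ge1}J_\ell(\theta_\ell)$. Let $J_0$ be the identity of $\R$. On symmetric kernels the $J_\ell$ are isometries with orthogonal ranges. Other kernels are first symmetrized, which does not increase their norm. Nelson's hypercontractivity theorem states that
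\begin{equation}\label{eq:nelson}
\Big\|\sum_\ell J_\ell(u_\ell)\Big\|_p^2\le\sum_\ell(p-1)^\ell\|u_\ell\|^2,\qquad p\ge2.
\end{equation}

For $0\le r\le\ell$, a symmetric $u\in L^2(\Delta_\ell)$ is the kernel of an operator $u^{[r]}:L^2(\Delta_{\ell-r})\to L^2(\Delta_r)$, called a \emph{flattening} of $u$. We write $\|u\|_{(r)}$ for its operator norm. Thus $\|u\|_{(r)}=\|u\|_{(\ell-r)}\le\|u\|=\|u\|_{(0)}$. The contraction $u\otimes_rv$ is obtained by identifying and integrating $r$ variables of $u$ and $v$. It satisfies
\begin{equation}\label{eq:contraction}
\|u\otimes_rv\|\le\min\big(\|u\|_{(r)}\|v\|,\ \|u\|\,\|v\|_{(r)}\big).
\end{equation}
In our normalization the product formula is
\begin{equation}\label{eq:product}
J_k(u)J_\ell(v)=\sum_{r=0}^{k\wedge\ell}c_{k,\ell,r}\,J_{k+\ell-2r}(u\otimes_rv),
\end{equation}
where $c_{k,\ell,r}^2=\binom kr\binom\ell r\binom{k+\ell-2r}{k-r}\le4^{k+\ell}$.

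\subsection{A simple family of estimators}

Let $V_\ell(d)$ be the space of symmetric polynomials on $\Delta_\ell$ of total degree at most $d$, with $V_0(d)=\R$. Let $E_d(u)$ be the $L^2$ distance from $u$ to $V_\ell(d)$. The dimension $D_\ell(d)$ of $V_\ell(d)$ counts the integer sequences $0\le k_1\le\dots\le k_\ell$ with sum at most $d$, so it is nondecreasing in $\ell$ and in $d$. The numbers $k_i+i-1$ are distinct, and counting their permutations gives
\begin{equation}\label{eq:dim}
D_\ell(d)\le\frac1{\ell!}\binom{\lfloor d\rfloor+\ell(\ell+1)/2}{\ell}\le\frac{e^\ell(d/\ell+\ell)^\ell}{\ell!}.
\end{equation}

For $\ell\ge1$ the \emph{blocks} are $B_{\ell,0}=V_\ell(\ell)$ and the orthogonal differences $B_{\ell,j}=V_\ell(\ell2^j)\ominus V_\ell(\ell2^{j-1})$, $j\ge1$. There is one block $B_{0,0}=\R$ of order zero. Put
\[
L_n=\lfloor(\log n)^{2/3}\rfloor,\qquad\zeta_n=n^{-1/2}(\log n)^{L_n}=n^{-1/2+o(1)}.
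\]
We \emph{retain} $B_{0,0}$ and the blocks with $1\le\ell\le L_n$ and $D_\ell(\ell2^j)\le n^{4/3}$. Since $D_\ell(d)\ge d$, there are $O(\log n)$ retained blocks of each order.

Let $\hat a$ be a median of $Y_{n+1},\dots,Y_{2n}$. Fix a retained block $B_{\ell,j}$, with dimension $D$ and orthonormal basis $e_1,\dots,e_D$. Define
\[
\Psi(W)=\sum_{\nu=1}^DJ_\ell(e_\nu)(W)\,e_\nu,\qquad
T=\min\Big(n^{11/12},\ \frac{\sqrt{nD}}{\log^2n}\Big).
\]
The preliminary estimator on this block is the truncated mean
\[
\tilde\theta_{\ell,j}=\frac1n\sum_{i=1}^nX_i,\qquad
X_i=(Y_i-\hat a)\Psi(W_i)\,\1_{\{|Y_i-\hat a|\,\|\Psi(W_i)\|\le T\}}.
\]

\subsection{Selection procedure}

On the same block, let $\hat w_r=\big\|\frac1n\sum_{i\le n}X_i^{[r]}(X_i^{[r]})^*\big\|_\op$ for $0\le r\le\ell$, and define
\[
\tau_0=4\sqrt{\frac{\hat w_0+D}n}+\zeta_n,\qquad
\tau_r=\log^2n\,\sqrt{\frac{\hat w_r+\hat w_{\ell-r}}n}+n^{-1/13}\quad(r\ge1).
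\]
We select
\begin{equation}\label{eq:select}
\hat\theta_{\ell,j}=\arg\min\Big\{\|u\|:\ u\in B_{\ell,j},\ \|u-\tilde\theta_{\ell,j}\|_{(r)}\le\tau_r\text{ for all }0\le r\le\ell/2\Big\}.
\end{equation}
This is a convex program in at most $n^{4/3}$ variables. It has a unique solution, since $\tilde\theta_{\ell,j}$ is feasible. On the blocks that are not retained we put $\hat\theta_{\ell,j}=0$. Our estimator is
\[
\hat m=\hat a+\sum_{\ell,j}J_\ell(\hat\theta_{\ell,j}).
\]
It depends on none of $s,\Lambda,\gamma,M,L,\sigma,p$.

\begin{remark}
With the constraint $r=0$ alone, \eqref{eq:select} is block soft thresholding, a classical way of avoiding logarithmic losses \citep[see][]{Cai}. Choosing the smallest element of a confidence set is also classical \citep[see][]{DJKP,CaT}. The constraints $r\ge1$ are what gives the optimal rate for $p>2$. The thresholds are designed for the asymptotic analysis and have not been tuned for practical use.
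\end{remark}

\section{Main results}\label{sec:4}

\subsection{Results for the infinite chaos model}

Our main result concerns a constant smoothness and radii such that, for some $A\ge1$,
\begin{equation}\label{eq:ratio}
A^{-1}\le\Lambda_{\ell+1}/\Lambda_\ell\le A,\qquad\ell\ge1.
\end{equation}
This covers all sequences bounded away from $0$ and $\infty$, as well as polynomial and geometric ones.

\begin{theorem}\label{thm:main}
Let $s,\gamma,M>0$, let $\Lambda$ satisfy~\eqref{eq:ratio}, and put $\kA=\kA(s,\Lambda,\gamma,M)$. The sequence $\psi_n$ of~\eqref{eq:psi} satisfies $\log\psi_n\sim-\sqrt{s\log n\log\log n}$, and the following hold.
\begin{enumerate}
\item[(i)] If $2\le p<1+e^{2\gamma}$, then $\limsup_n\psi_n^{-1}R_p(\hat m,\kA)<\infty$.
\item[(ii)] If $\varepsilon$ is Gaussian and $p\ge2$, then $\liminf_n\psi_n^{-1}\Phi_n(\kA,p)>0$.
\item[(iii)] If $\varepsilon$ is Gaussian and $p\ge1+e^{2\gamma}$, then $\Phi_n(\kA,p)\ge M$ for every $n$.
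\end{enumerate}
\end{theorem}

The rate $\psi_n$ is eventually smaller than any fixed power of~\eqref{eq:BK}. The next result shows that, for $p>2$, it cannot be reached by a better deterministic choice of bandwidths.

\begin{theorem}\label{thm:linear}
Let $\kA$ be as in Theorem~\ref{thm:main} and let $p>2$. There is $c>0$ such that, for $n$ large enough, every linear estimator $\tilde m$ satisfies
\[
R_p(\tilde m,\kA)\ge\psi_n\exp\Big(c\sqrt{\log n/\log\log n}\Big).
\]
\end{theorem}

For arbitrary sequences $s$ and $\Lambda$ we have an upper bound, which we do not claim to be sharp.

\begin{theorem}\label{thm:general}
Let $s\in(0,s^*)^\N$, $\Lambda\in(0,\infty)^\N$ and $p\ge2$, and assume that $\gamma_p=\gamma-\frac12\log(p-1)>0$. There are $C$ and $n_0$, depending only on $s^*,p,\gamma,M,\sigma$, such that for $n\ge n_0$ and $1\le L\le L_n$,
\[
R_p\big(\hat m,\kA(s,\Lambda,\gamma,M)\big)\le\sum_{\ell=1}^L\frac{C^\ell}{\sqrt{\ell!}}\,\Lambda_\ell^{\frac{\ell}{2s_\ell+\ell}}\,n^{-\frac{s_\ell}{2s_\ell+\ell}}+Ce^{-\gamma_pL}.
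\]
\end{theorem}

Under the assumptions of Theorem~1 of \citet{BK}, the choice $L=\lfloor\sqrt{\log n}\rfloor$ shows that $\hat m$ attains their bound for every $s$ and $\Lambda$, without knowing them.

\subsection{Results for the finite chaos model}

The following oracle inequality holds for expansions of any length.

\begin{theorem}\label{thm:oracle}
Assume that $\|m-a\|_{p_0}\le M$ for some $p_0>2$, and let $2\le p\le p_0$. There are $C$ and $n_0$, depending only on $p_0,M,\sigma$, such that for $n\ge n_0$ and $1\le L\le L_n$,
\begin{align*}
R_p(\hat m,m)\le{}&\sum_{\ell=1}^L(p-1)^{\ell/2}\inf_{j\ge0}\bigg\{E_{\ell2^j}(\theta_\ell)+C^\ell\sqrt{\frac{D_\ell(\ell2^j)}n}\bigg\}\\
&+\sum_{\ell>L}(p-1)^{\ell/2}\|\theta_\ell\|+\frac{(\log n)^{2L_n}}{\sqrt n}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:finite}
For all $p\ge2$, $L\in\N$, $s,\Lambda\in(0,\infty)^L$ and $M>0$,
\[
R_p\big(\hat m,\kM(s,\Lambda,L,M)\big)=O\Big(\max_{1\le\ell\le L}n^{-s_\ell/(2s_\ell+\ell)}\Big).
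\]
\end{theorem}

This is the minimax rate found in Theorem~2 of \citet{BK}. Their adaptive Theorem~4 has $n/\log n$ in place of $n$. It also needs all moments of $\varepsilon$, and the knowledge of $L$, $M$, $\e\varepsilon^4$ and a range for the $s_\ell$.

\section{Proofs}\label{sec:5}

The letters $C$ and $c$ denote positive constants whose value may change. They do not depend on $n$, on the order $\ell$, on the block, or on the mapping $m$ in the class considered. Let $\theta_{\ell,j}$ be the projection of $\theta_\ell$ on $B_{\ell,j}$, and let $\theta_{0,0}=a-\hat a$. Put
\[
u_{\ell,j}=\hat\theta_{\ell,j}-\theta_{\ell,j},\qquad u_\ell=\sum_ju_{\ell,j},
\qquad\text{so that}\qquad\hat m-m=\sum_{\ell\ge0}J_\ell(u_\ell).
\]
We state five lemmas. The first four are proved after the theorems.

\begin{lemma}\label{lem:moments}
For $p\ge2$ there is $C_p\ge1$ such that the following hold for all symmetric polynomial kernels, an empty maximum being zero.
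\begin{enumerate}
\item[(a)] If $0\le k<\ell$, then
\[
\|J_\ell(v)\|_p^2\le C_p^{k+1}\|v\|^2+C_p^\ell\,\|v\|\max_{k<r<\ell-k}\|v\|_{(r)}.
\]
\item[(b)] If $L\ge1$, then
\[
\Big\|\sum_{\ell=1}^LJ_\ell(v_\ell)\Big\|_p^2\le C_p\sum_{\ell=1}^L\|v_\ell\|^2+C_p^L\max_{\ell\le L}\|v_\ell\|\max_{0<r<\ell\le L}\|v_\ell\|_{(r)}.
\]
\end{enumerate}
\end{lemma}

It is well known that small contractions make a chaos nearly Gaussian \citep{NuP,DS}, and part (b) is a computation of that kind. The moment estimates of \citet{Lat} involve related norms, with constants depending on $\ell$. What we need from (a) is a leading constant that depends on $k$ and not on $\ell$.

\begin{lemma}\label{lem:event}
Under the assumptions of Theorem~\ref{thm:oracle}, there are $C$ and $n_0$, depending only on $p_0,M,\sigma$, with the following property. For $n\ge n_0$ there is an event $\cE$ such that $\e(\|\hat m-m\|_p^p\1_{\cE^c})\le n^{-p}$. On $\cE$ we have $|u_0|\le C\zeta_n$ and, for every block,
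\begin{equation}\label{eq:shrink}
\|u_{\ell,j}\|\le\|\theta_{\ell,j}\|.
\end{equation}
On $\cE$ we also have, for $1\le\ell\le L_n$,
\begin{equation}\label{eq:level}
\|u_\ell\|\le\inf_{j\ge0}\Big\{E_{\ell2^j}(\theta_\ell)+C^\ell\sqrt{D_\ell(\ell2^j)/n}\Big\}+C\zeta_n\log n,
\end{equation}
and, for every retained block and $1\le r\le\ell/2$,
\begin{equation}\label{eq:flat}
\|u_{\ell,j}\|_{(r)}\le C^\ell\log^2n\,\sqrt{D_{\ell-r}(\ell2^j)/n}+4n^{-1/13}.
\end{equation}
\end{lemma}

The next two lemmas give the size of a Hölder ball with the exact power $\ell^\kappa$ of the dimension.

\begin{lemma}\label{lem:jackson}
If $f\in\cH_\ell(s,\Lambda)$ and $K\ge s$, then $E_{\ell K}(f)\le C\Lambda\ell^{-\kappa}K^{-s}$, where $C$ depends only on $s$. If $s\le s^*$, then also $E_{\ell K}(f)\le C'\Lambda\sqrt\ell\,K^{-s}$, where $C'$ depends only on $s^*$.
\end{lemma}

\begin{lemma}\label{lem:packing}
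For $s>0$ there is $C_s\ge1$ such that, for all integers $\ell\ge1$ and $K\ge C_s\ell^2$, the ball $\cH_\ell(s,C_s\ell^\kappa K^s)$ contains a finite set $\cG$ with $\log|\cG|\ge K^\ell/(64\,\ell!)$, whose elements have norm at most $2$ and mutual distances at least $1/16$.
\end{lemma}

The last lemma gives the forms in which we use the inequalities of \citet{Bou} and \citet[Theorem~1.6]{Tro}.

\begin{lemma}\label{lem:conc}
Let $\bar Z$ be the mean of $n$ independent copies of a centered variable $Z$, and let $x>0$.
\begin{enumerate}
\item[(a)] Suppose that $Z$ takes values in a Euclidean space, $\|Z\|\le b$, and $\e\langle Z,u\rangle^2\le w$ for all unit vectors $u$. With probability at least $1-e^{-x}$,
\[
\|\bar Z\|\le2\sqrt{\e\|Z\|^2/n}+\sqrt{2wx/n}+2bx/n.
\]
\item[(b)] Suppose that $Z$ is a $d_1\times d_2$ matrix, $\|Z\|_\op\le b$, and $\e ZZ^*$ and $\e Z^*Z$ have operator norm at most $w$. With probability at least $1-(d_1+d_2)e^{-x}$,
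\[
\|\bar Z\|_\op\le\sqrt{2wx/n}+bx/n.
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\[
\rho_\ell=\frac{\Lambda_\ell\,n^{-s/(2s+\ell)}}{\ell^\kappa\sqrt{\ell!}},\qquad
t_n=\sqrt{s\log n\log\log n},\qquad
\ell_n=2\sqrt{\frac{s\log n}{\log\log n}},
\]
so that $\psi_n^2=\sum_\ell\rho_\ell^2$. Let $\cI$ be the set of integers in $[\ell_n/2,2\ell_n]$.

Fix $b\ge1$. By~\eqref{eq:ratio}, $\log\Lambda_\ell=O(\ell)$. Stirling's formula gives, uniformly in $x=\ell/\ell_n\in[1/4,4]$,
\[
-\log(b^\ell\rho_\ell)=\Big(\frac{x+x^{-1}}2+o(1)\Big)t_n.
\]
The remaining terms $b^\ell\rho_\ell$ have sum at most $e^{-(2+o(1))t_n}$. For $\ell<\ell_n/4$ this comes from the power of $n$, and for $\ell>4\ell_n$ it comes from the factorial. Hence
\begin{equation}\label{eq:window}
\log\psi_n\sim-t_n,\qquad\sum_{\ell\notin\cI}b^\ell\rho_\ell=o(\psi_n)\quad\text{for every fixed }b.
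\end{equation}

\subsubsection{Proof of the upper bound}

By~\eqref{eq:growth} and~\eqref{eq:nelson}, $\|m-a\|_{p_0}\le M$ for $p_0=1+e^{2\gamma}$. By Lemma~\ref{lem:event}, it suffices to prove that $\|\hat m-m\|_p\le C\psi_n$ on $\cE$ for large $n$.

\paragraph{Resolution levels.}
Let $\eta\in(0,1)$ be a constant, to be fixed below. Put $K_i=c_0n^{1/(2s+i)}$ with $c_0\in(0,1)$. For large $n$ we have $K_i\ge2\max(L_n,s)$ for all $i\le L_n$. If $\ell/2\le i\le\ell\le L_n$, then~\eqref{eq:dim} gives $D_i(\ell K_i)\le(3eK_i)^i/i!$. Since $\Lambda_ii^{-\kappa}\ge c^i$, we can choose $c_0=c_0(\eta)$ so that
\begin{equation}\label{eq:var}
\sqrt{\frac{D_i(\ell K_i)}n}\le\frac{(3ec_0)^{i/2}}{\sqrt{i!}}\,n^{-s/(2s+i)}\le\eta^\ell\rho_i.
\end{equation}
Constants that depend on $\eta$ are written $C_\eta$.

\paragraph{Orders outside $\cI$.}
Apply~\eqref{eq:level} with $K_\ell/2<2^j\le K_\ell$. If $\eta$ is small enough, Lemma~\ref{lem:jackson} and~\eqref{eq:var} give
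\begin{equation}\label{eq:L2}
\|u_\ell\|\le C_\eta\rho_\ell+C\zeta_n\log n,\qquad1\le\ell\le L_n.
\end{equation}
For $\ell>L_n$ we have $u_\ell=-\theta_\ell$. So, by~\eqref{eq:growth}, \eqref{eq:nelson} and~\eqref{eq:window},
\[
\Big\|\sum_{\ell\notin\cI}J_\ell(u_\ell)\Big\|_p\le o(\psi_n)+n^{-1/2+o(1)}+Me^{-\gamma_pL_n}=o(\psi_n),
\]
because $\gamma_p=\gamma-\frac12\log(p-1)>0$ and $L_n/t_n\to\infty$.

\paragraph{Decomposition of the orders in $\cI$.}
Let $\ell\in\cI$ and $k_\ell=\lfloor\ell/8\rfloor$. We say that the block $B_{\ell,j}$ has
\begin{itemize}
\item type $0$ if $2^j\le K_{\ell-1}$;
\item type $k$, for $1\le k<k_\ell$, if $K_{\ell-k}<2^j\le K_{\ell-k-1}$;
\item type $k_\ell$ if $2^j>K_{\ell-k_\ell}$.
\end{itemize}
Let $v_{\ell,k}$ be the sum of the $u_{\ell,j}$ over the blocks of type $k$. The blocks are orthogonal and $\rho_\ell=n^{-o(1)}$ on $\cI$, so~\eqref{eq:L2} gives $\|v_{\ell,k}\|\le C_\eta\rho_\ell$. For $k\ge1$, \eqref{eq:shrink} and Lemma~\ref{lem:jackson} give
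\begin{equation}\label{eq:typek}
\|v_{\ell,k}\|\le E_{\ell K_{\ell-k}/2}(\theta_\ell)
\le C_\eta\frac{\Lambda_\ell\,n^{-s/(2s+\ell-k)}}{\ell^\kappa\sqrt{\ell!}}
\le C_\eta\Big(\frac{2A}{\sqrt{\ell_n}}\Big)^k\rho_{\ell-k}.
\end{equation}
The last step uses $\Lambda_\ell\le A^k\Lambda_{\ell-k}$ and $\ell!\ge(\ell/2)^k(\ell-k)!$.

\paragraph{Study of the flattenings.}
Let $k<k_\ell$. A block of type $k$ has $2^j\le n^{8/(7\ell)}$. By~\eqref{eq:dim}, $D_\ell(\ell2^j)\le Cn^{8/7}$, so the block is retained. If $k<r\le\ell/2$, then
\[
D_{\ell-r}(\ell2^j)\le D_{\ell-k-1}(\ell K_{\ell-k-1}).
\]
We sum~\eqref{eq:flat} over $O(\log n)$ blocks and use~\eqref{eq:var} with $i=\ell-k-1$. For large $n$ this yields
\[
\max_{k<r<\ell-k}\|v_{\ell,k}\|_{(r)}\le(C\eta)^\ell\psi_n\log^3n+Cn^{-1/13}\log n\le(C_1\eta)^\ell\psi_n,
\]
since $\log^3n\le2^\ell$ and $\eta^\ell\psi_n=n^{-o(1)}$. The constant $C_1$ does not depend on $\eta$. We now fix $\eta$, small enough for~\eqref{eq:L2} and such that $C_1\eta\le(2C_p)^{-4}$. Then $C_p^{2\ell_n}(C_1\eta)^\ell\le4^{-\ell_n}$ for all $\ell\in\cI$.

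\paragraph{Upper bound.}
Lemma~\ref{lem:moments}(b) gives
\[
\Big\|\sum_{\ell\in\cI}J_\ell(v_{\ell,0})\Big\|_p^2\le C\sum_{\ell\in\cI}\rho_\ell^2+C4^{-\ell_n}\psi_n^2\le C\psi_n^2.
\]
For $1\le k<k_\ell$, Lemma~\ref{lem:moments}(a) gives
\[
\|J_\ell(v_{\ell,k})\|_p\le C^k\|v_{\ell,k}\|+C2^{-\ell_n}\psi_n.
\]
This also holds for $k=k_\ell$, by~\eqref{eq:nelson}, because $(p-1)^{\ell/2}\le C^{k_\ell}$. By the Cauchy--Schwarz inequality, a sum of at most $2\ell_n$ terms $\rho_i$ with distinct indices is at most $\sqrt{2\ell_n}\,\psi_n$. With~\eqref{eq:typek} we obtain
\[
\sum_{\ell\in\cI}\sum_{k=1}^{k_\ell}\|J_\ell(v_{\ell,k})\|_p
\le C\sqrt{\ell_n}\,\psi_n\sum_{k\ge1}\Big(\frac C{\sqrt{\ell_n}}\Big)^k+C\ell_n^22^{-\ell_n}\psi_n\le C\psi_n.
\]
This proves (i).

\subsubsection{Proof of the lower bounds}

\paragraph{Proof of (ii).}
We may take $p=2$. Fix $b>A^2$. For $\ell\in\cI$, let $\cG_\ell$ be given by Lemma~\ref{lem:packing} with $K=K'_\ell=\lceil bn^{1/(2s+\ell)}\rceil$, which exceeds $C_s\ell^2$ for large $n$. Put
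\[
\delta_\ell=\frac{\Lambda_\ell}{C_s\ell^\kappa(K_\ell')^{s}}.
\]
Draw the kernels $f_\ell$, $\ell\in\cI$, independently and uniformly in $\delta_\ell\cG_\ell$. Set $a$ and the other kernels to zero. The left side of~\eqref{eq:growth} is at most $\sum_{\ell\in\cI}C^\ell/\ell!=o(1)$, so this prior is supported in $\kA$ for large $n$.

Fix $\ell\in\cI$ and condition on the other kernels. The Kullback--Leibler divergence between the laws of the sample under two values of $f_\ell$ is at most
\[
\frac{16\,n\delta_\ell^2}{\sigma^2\ell!}\le C\Lambda_\ell^2b^{-\ell}\,\frac{(K'_\ell)^\ell}{\ell!}=o(\log|\cG_\ell|),
\]
and $|\cG_\ell|\to\infty$, uniformly on $\cI$. By Fano's lemma \citep[Section~2.7.1]{Tsy}, any estimator of $f_\ell$ makes an error of at least $\delta_\ell/32$ with probability at least $1/2$. Apply this to the $\ell$-th kernel of an arbitrary estimator of $m$. By orthogonality of the chaos and~\eqref{eq:window},
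\[
\Phi_n(\kA,2)^2\ge c\sum_{\ell\in\cI}\frac{\delta_\ell^2}{\ell!}\ge c\sum_{\ell\in\cI}\rho_\ell^2\ge c\psi_n^2.
\]

\paragraph{Proof of (iii).}
Let $m_t(W)=M\exp\big(tW(1)-(1+e^{2\gamma})t^2/2\big)$. Its kernels are the constants $Mt^\ell\exp(-e^{2\gamma}t^2/2)$, so $\pm m_t\in\kA$. Moreover
\[
\|m_t\|_p=M\exp\big((p-1-e^{2\gamma})t^2/2\big)\ge M,
\]
while $\|m_t\|_2\to0$ as $t\to\infty$. For fixed $n$, the total variation distance $d_t$ between the laws of the sample under $m_t$ and $-m_t$ therefore tends to $0$. Every estimator satisfies $\|\tilde m-m_t\|_p+\|\tilde m+m_t\|_p\ge2M$, so one of its two risks is at least $M(1-d_t)$. Let $t\to\infty$.

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\tilde m=\sum_iY_iA_i$ have a finite maximal risk $R$ over $\kA$. Taking $m=0$ gives
\begin{equation}\label{eq:Ai}
\sigma^2\sum_i\e\|A_i\|_2^2\le R^2.
\end{equation}
Let $\ell\in\cI$ maximize $\rho_\ell$, so that $\rho_\ell\ge c\psi_n/\sqrt\ell$ by~\eqref{eq:window}. Put $K=\lceil6\ell n^{1/\ell}\rceil$.

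\paragraph{A family of mappings.}
Choose a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi^2=1$, $|\varphi|\le1+1/\ell$ and $|\varphi^{(i)}|\le C\ell^i$ for $i\le q+1$. For $\omega\in\{-1,1\}^K$ put $g_\omega(t)=\sum_{j=0}^{K-1}\omega_j\varphi(Kt-j)$. Then $\langle g_\omega,g_{\omega'}\rangle=\langle\omega,\omega'\rangle/K$.

We have $|\partial^\alpha g_\omega^{\otimes\ell}|\le C(\ell K)^{|\alpha|}$ for $|\alpha|\le q+1$. Hence $g_\omega^{\otimes\ell}\in\cH_\ell(s,\ell^{C_2}K^s)$ for a constant $C_2$. Let $H_\ell$ be the Hermite polynomial of degree $\ell$ with unit Gaussian norm. For large $n$, the class $\kA$ contains
\[
m_\omega=\delta J_\ell(g_\omega^{\otimes\ell})=\delta H_\ell(I_1(g_\omega)),\qquad
\delta=\frac{\Lambda_\ell}{\ell^{C_2}K^s\sqrt{\ell!}}\le1.
\]
On $\cI$ we have $\log n\le C\ell^2\log\ell$, so $n^{-s/\ell}\ge\ell^{-C}n^{-s/(2s+\ell)}$. It follows that $\delta\ge\ell^{-C}\psi_n$.

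\paragraph{Test functions.}
Let $Z$ be standard normal, and let $\lambda$ be the density of the law of $bZ$ with respect to that of $Z$. Fix $b>1$ so close to $1$ that $\lambda(Z)$ has moments of orders $3$ and $p/(p-2)$. Put $\phi(x)=H_\ell(x/b)\lambda(x)$.

For a polynomial $P$ we have $\e\phi(Z)P(Z)=\e H_\ell(Z)P(bZ)$. Thus $\phi$ is orthogonal to the polynomials of degree less than $\ell$, and $\e\phi(Z)H_\ell(Z)=b^\ell$. Since $\e H_\ell(Z/b)^2\lambda(Z)=1$, Hölder's inequality gives
\[
\|\phi(Z)\|_{p/(p-1)}\le\|\lambda(Z)^{1/2}\|_{2p/(p-2)}\le C.
\]
Also $\e\phi(Z)^2=\e H_\ell(Z)^2\lambda(bZ)\le C3^\ell$ by~\eqref{eq:nelson}. The functions $\phi_\omega=\phi(I_1(g_\omega))$ therefore satisfy
\[
\langle m_\omega,\phi_\omega\rangle=\delta b^\ell,\qquad
|\langle\phi_\omega,\phi_{\omega'}\rangle|\le C3^\ell|\langle\omega,\omega'\rangle/K|^\ell.
\]

\paragraph{Lower bound.}
Testing the error under $m_\omega$ against $\phi_\omega$ gives
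\[
\delta b^\ell\le CR+\sum_i\e\langle A_i,m_\omega(W_i)\phi_\omega\rangle.
\]
We average over a uniform $\omega$. If $\omega'$ is an independent copy, then by Khintchine's inequality
\begin{align*}
\e\big\|\e_\omega[m_\omega(W_i)\phi_\omega]\big\|_2^2
&=\e_{\omega,\omega'}\langle m_\omega,m_{\omega'}\rangle\langle\phi_\omega,\phi_{\omega'}\rangle\\
&\le C3^\ell\,\e_{\omega,\omega'}\big(\langle\omega,\omega'\rangle/K\big)^{2\ell}\le C(6\ell/K)^\ell\le C/n.
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{eq:Ai} now give $\delta b^\ell\le CR$. Hence $R\ge c\,b^\ell\ell^{-C}\psi_n$, and $\ell\ge\ell_n/2$ concludes the proof.

\subsection{Proofs of Theorems~\ref{thm:general}, \ref{thm:oracle} and~\ref{thm:finite}}

By~\eqref{eq:nelson}, $\|\hat m-m\|_p\le\sum_\ell(p-1)^{\ell/2}\|u_\ell\|$. On $\cE$ we use~\eqref{eq:level} for $1\le\ell\le L$ and~\eqref{eq:shrink} for $\ell>L$. The terms in $\zeta_n$ and the contribution of $\cE^c$ sum to at most $C^{L_n}\zeta_n\log n\le n^{-1/2}(\log n)^{2L_n}$. This proves Theorem~\ref{thm:oracle}.

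Now let $f_\ell\in\cH_\ell(s_\ell,\Lambda_\ell)$ with $s_\ell\le s^*$. Put $K=(n\Lambda_\ell^2)^{1/(2s_\ell+\ell)}$, and take the least $j\ge0$ with $2^j\ge\max(K,s^*)$. By~\eqref{eq:dim}, $D_\ell(\ell2^j)\le C^\ell(K^\ell/\ell!+1)$. With the second bound of Lemma~\ref{lem:jackson}, the infimum in Theorem~\ref{thm:oracle} is at most
\[
\frac{C^\ell}{\sqrt{\ell!}}\,\Lambda_\ell^{\frac\ell{2s_\ell+\ell}}\,n^{-\frac{s_\ell}{2s_\ell+\ell}}+\frac{C^\ell}{\sqrt n}.
\]

For Theorem~\ref{thm:general}, take $p_0=1+e^{2\gamma}$. The sum over $\ell>L$ is at most $Ce^{-\gamma_pL}$, and the remainders are $n^{-1/2+o(1)}\le e^{-\gamma_pL_n}$.

For Theorem~\ref{thm:finite}, take $p_0=p+1$. The norm $\|m-a\|_{p_0}$ is bounded on the class by~\eqref{eq:nelson}. The sum over $\ell>L$ vanishes, and the remainders $n^{-1/2+o(1)}$ are negligible because $s_1/(2s_1+1)<1/2$.

\subsection{Proof of Lemma~\ref{lem:moments}}

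We may assume that $p\ge4$. After expanding the kernels in the Legendre basis, all variables are polynomials in finitely many independent standard Gaussian variables. Let $\nabla$ be the gradient in these variables, identified with a function of $t\in[0,1]$. Let $\mathcal N$ be the operator that multiplies the $\ell$-th chaos by $\ell$. Then
\[
\nabla_tJ_\ell(v)=\sqrt\ell\,J_{\ell-1}(v(t,\cdot)),\qquad\e(G\,\mathcal NF)=\e\langle\nabla F,\nabla G\rangle.
\]

\paragraph{Proof of (a).}
Let $U_i$ be the random element $t\mapsto J_{\ell-i}(v(t,\cdot))$ of $L^2(\Delta_i)$, and denote its norm by $|U_i|$. Then $\e|U_i|^2=\|v\|^2$ and $|\nabla U_i|^2=(\ell-i)|U_{i+1}|^2$. The differential of $x\mapsto|x|^{p-2}x$ has norm $(p-1)|x|^{p-2}$. Hence, for $i<\ell$,
\[
(\ell-i)\e|U_i|^p=\e\langle\mathcal NU_i,|U_i|^{p-2}U_i\rangle\le(p-1)(\ell-i)\,\e|U_i|^{p-2}|U_{i+1}|^2.
\]
By Hölder's inequality and induction on $i$,
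\begin{equation}\label{eq:peel}
\|J_\ell(v)\|_p^2\le(p-1)^{k+1}\big\||U_{k+1}|^2\big\|_{p/2}.
\end{equation}
The product formula~\eqref{eq:product} gives
\[
|U_{k+1}|^2=\sum_{r=k+1}^\ell c_r\,J_{2\ell-2r}(v\otimes_rv),\qquad0\le c_r\le4^\ell.
\]
Write this sum as $Q+S$, where $Q$ contains the terms with $r\ge\ell-k$. By~\eqref{eq:nelson} and~\eqref{eq:contraction},
\[
\|S\|_{p/2}\le C^\ell\|v\|\max_{k<r<\ell-k}\|v\|_{(r)}.
\]
The polynomial $Q$ has degree at most $2k$, so $\|Q\|_{p/2}\le p^k\|Q\|_2$ and $\|Q\|_4\le3^k\|Q\|_2$. Together with $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, this gives $\|Q\|_{p/2}\le(9p)^k\|Q\|_1$. Finally $Q+S$ is nonnegative with mean $\|v\|^2$, so $\|Q\|_1\le\|v\|^2+\|S\|_1$. Inserting these bounds in~\eqref{eq:peel} proves (a).

\paragraph{Proof of (b).}
Let $U=\sum_\ell J_\ell(v_\ell)$ and $\Gamma=\langle\nabla U,\nabla\mathcal N^{-1}U\rangle$. Then $\e|U|^p=(p-1)\e|U|^{p-2}\Gamma$, so $\|U\|_p^2\le(p-1)\|\Gamma\|_{p/2}$. By~\eqref{eq:product},
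\[
\Gamma=\sum_{k,\ell=1}^L\sqrt{k/\ell}\,\sum_{r=1}^{k\wedge\ell}c_{k-1,\ell-1,r-1}\,J_{k+\ell-2r}(v_k\otimes_rv_\ell).
\]
The terms with $r=k=\ell$ sum to $\sum_\ell\|v_\ell\|^2$. There are at most $L^3$ other terms, and each has $0<r<\max(k,\ell)$. We bound them by~\eqref{eq:nelson} and~\eqref{eq:contraction}, taking the operator norm of a kernel of order $\max(k,\ell)$.

\subsection{Proof of Lemma~\ref{lem:event}}

\subsubsection{Control of the centering}

Let $\nu^2=M^2+\sigma^2$, which bounds the variance of $Y$. If $|\hat a-a|>t$, then at least half of $Y_{n+1},\dots,Y_{2n}$ are further than $t$ from $a$. By Chebyshev's inequality,
\begin{equation}\label{eq:median}
\p(|\hat a-a|>t)\le(2\nu/t)^n,\qquad t\ge\nu.
\end{equation}
We condition on $\hat a$ and assume that $|\hat a-a|\le4\nu$. Then $\e((Y-\hat a)^2\mid W)$ is bounded in $\Leb^{p_0/2}$.

\subsubsection{Control of the moments}

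Fix a retained block $B_{\ell,j}$ of dimension $D$, and put $d=\ell2^j$. Let each of $F_1,F_2$ be either $\|\Psi(W)\|/\sqrt D$ or a variable $J_\ell(u)$ with $\|u\|\le1$. By~\eqref{eq:nelson} and Minkowski's inequality, $\|F_i\|_b\le(b-1)^{\ell/2}$ for $b\ge2$. Hölder's inequality with $b=2p_0/(p_0-2)$ gives
\begin{equation}\label{eq:holder}
\e\big((Y-\hat a)^2|F_1F_2|\big)\le C^{\ell+1}.
\end{equation}

Let $w_r=\|\e X_1^{[r]}(X_1^{[r]})^*\|_\op$. Since $X_1\in V_r(d)\otimes V_{\ell-r}(d)$,
\[
w_r=\sup_{\|g\|=1}\sum_e\e\langle X_1,g\otimes e\rangle^2,
\]
where $e$ runs over an orthonormal basis of $V_{\ell-r}(d)$. Moreover $\langle\Psi,u\rangle$ is the image under $J_\ell$ of the projection of $u$ on the block. So~\eqref{eq:holder} gives
\begin{equation}\label{eq:w}
w_0=\e\|X_1\|^2\le C^{\ell+1}D,\qquad w_r\le C^{\ell+1}D_{\ell-r}(d).
\end{equation}
In particular $w_\ell\le C^{\ell+1}$.

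Without truncation, $X_1$ would have mean $\theta_{\ell,j}$. The indicator that truncation occurs is at most $|Y-\hat a|\,\|\Psi\|/T$. Testing against unit vectors and using~\eqref{eq:holder}, we get
\begin{equation}\label{eq:bias}
\|\e X_1-\theta_{\ell,j}\|\le C^{\ell+1}\frac{\sqrt D}T\le C^{L_n+1}\Big(\frac{\sqrt D}{n^{11/12}}+\frac{\log^2n}{\sqrt n}\Big).
\end{equation}
Uniformly over retained blocks, this is $o(\sqrt{D/n}+\zeta_n)$. It is also $o(n^{-1/13})$, because $D\le n^{4/3}$.

\subsubsection{Control of the deviations}

Let $x=(\log n)^{3/2}$ and $\xi=\tilde\theta_{\ell,j}-\e X_1$. Apply Lemma~\ref{lem:conc} to the centered versions of $X_1$, of $X_1^{[r]}$ and of $X_1^{[r]}(X_1^{[r]})^*$. For the last matrix we may take $b=T^2$ and $w=T^2w_r$. All the matrices have at most $n^{4/3}$ rows and columns. Hence, with probability at least $1-n^2e^{-x}$, for all retained blocks and all $r$,
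\begin{align*}
\|\xi\|&\le2\sqrt{w_0/n}+\sqrt{2w_\ell x/n}+4Tx/n,\\
\|\xi\|_{(r)}&\le\sqrt{2(w_r+w_{\ell-r})x/n}+2Tx/n,\\
|\hat w_r-w_r|&\le w_r/2+2T^2x/n.
\end{align*}
Let $\cE$ be the event that these inequalities hold and $|\hat a-a|\le4\nu$.

The definition of $T$ gives $T^2x/n=o(D)$, $Tx/n=o(\sqrt{D/n})$ and $Tx\log^2n/n=o(n^{-1/13})$. On $\cE$ we have $w_r\le2\hat w_r+4T^2x/n$. With~\eqref{eq:bias}, it follows that for large $n$ and $r\ge1$,
\begin{align*}
\|\tilde\theta_{\ell,j}-\theta_{\ell,j}\|&\le2\sqrt{2\hat w_0/n}+o\big(\sqrt{D/n}+\zeta_n\big)\le\tau_0,\\
\|\tilde\theta_{\ell,j}-\theta_{\ell,j}\|_{(r)}&\le2\sqrt{(\hat w_r+\hat w_{\ell-r})x/n}+o(n^{-1/13})\le\tau_r.
\end{align*}
So $\theta_{\ell,j}$ belongs to the convex set in~\eqref{eq:select}. The projection on this set is $1$-Lipschitz, sends $0$ to $\hat\theta_{\ell,j}$ and fixes $\theta_{\ell,j}$. This proves~\eqref{eq:shrink} for retained blocks. For the other blocks it is an equality.

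Feasibility also gives $\|u_{\ell,j}\|_{(r)}\le2\tau_r$ for $0\le r\le\ell/2$. Using $\hat w_r\le\frac32w_r+2T^2x/n$ and~\eqref{eq:w}, we obtain~\eqref{eq:flat} and
\[
\|u_{\ell,j}\|\le C^{\ell+1}\sqrt{D/n}+2\zeta_n.
\]
In particular $|u_0|\le C\zeta_n$. Suppose that $B_{\ell,j}$ is retained. We sum the squares of this bound over the blocks of index at most $j$, whose dimensions add up to $D_\ell(\ell2^j)$, and we use~\eqref{eq:shrink} for the other blocks. This gives the bound of index $j$ in~\eqref{eq:level}. If $B_{\ell,j}$ is not retained, that bound exceeds $n^{1/6}$, and it holds because $\|u_\ell\|\le\|\theta_\ell\|\le M$.

\subsubsection{Control of the complementary event}

We always have $\|\hat\theta_{\ell,j}\|\le\|\tilde\theta_{\ell,j}\|\le n$ on retained blocks. By~\eqref{eq:nelson}, $\|\hat m-m\|_{p_0}\le|\hat a-a|+M+n^2$ for large $n$. By~\eqref{eq:median}, $\e|\hat a-a|^{2p_0}\le C$ for large $n$. Finally $\p(\cE^c)\le2^{-n}+n^2e^{-x}$ decreases faster than any power of $n$. The Cauchy--Schwarz inequality completes the proof.

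\subsection{Proof of Lemma~\ref{lem:jackson}}

Take $\Lambda=1$. Let $\hat f(k)$, $k\in\{0,1,\dots\}^\ell$, be the coefficients of $f$ in the orthonormal basis of products of Legendre polynomials. For symmetric $f$ we have $E_d(f)^2=\sum_{k_1+\dots+k_\ell>d}\hat f(k)^2$. We use this formula as the definition of $E_d$ for all $f$, and symmetry plays no further role.

\subsubsection{The case $s\le1$}

For $t>0$, the function $g(x)=\inf_y\{f(y)+t^{s-1}|x-y|\}$ is $t^{s-1}$-Lipschitz and satisfies $0\le f-g\le t^s$. The Legendre differential equation gives
\[
\sum_k\hat g(k)^2\sum_ik_i(k_i+1)\le\sum_i\int_{\Delta_\ell}x_i(1-x_i)(\partial_ig)^2\le t^{2s-2}.
\]
If $\sum_ik_i>\ell K$, then $\sum_ik_i^2\ge\ell K^2$. Thus $E_{\ell K}(f)\le t^s+t^{s-1}/(\sqrt\ell K)$. The choice $t=1/(\sqrt\ell K)$ gives $E_{\ell K}(f)\le2\ell^{-s/2}K^{-s}$, which implies both bounds.

\subsubsection{The case $s>1$}

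Here the Hölder condition controls an $\ell^1$ norm of derivatives, and a Hilbert space argument would lose a power of $\ell$. We combine a pseudo-Poincaré inequality in $L^1$, in the spirit of \citet{Led}, with Marchaud's argument for moduli of smoothness. Until the last paragraph, constants depend only on $q$.

\paragraph{Reductions.}
We may assume that $f$ is smooth. Indeed, averaging $f((1-t)x+ty)$ against a smooth density in $y$, supported inside the cube, preserves the Hölder condition, and the result tends to $f$ as $t\to0$. Since $\ell K\ge q$, we may also subtract the Taylor polynomial of degree $q$ at $0$. Then $\sum_{|\alpha|=q}|\partial^\alpha f|\le\ell^{\beta/2}$. The identity $\partial^\alpha f(x)=\int_0^1\sum_ix_i\,\partial_i\partial^\alpha f(zx)\,dz$ and downward induction give
\begin{equation}\label{eq:lower}
\sum_{|\alpha|\le q}|\partial^\alpha f(x)|\le C\ell^{\beta/2}.
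\end{equation}

\paragraph{A semigroup on a product of spheres.}
Equip $\Omega=(S^2)^\ell$ with the uniform probability. Put $x_i(\omega)=(1+\omega_{i,3})/2$ and $F(\omega)=f(x(\omega))$. The point $x(\omega)$ is uniform on $\Delta_\ell$. Let $\mathcal L_i$ be the Laplacian of the $i$-th sphere. The Legendre polynomial of degree $k_i$ in $x_i$ is an eigenfunction of $\mathcal L_i$ with eigenvalue $-k_i(k_i+1)$. Fix $h>0$ and define
\[
P_t=\exp\Big(-t\sum_{i=1}^\ell(1-e^{h^2\mathcal L_i})\Big).
\]
In the associated stationary process $\omega(t)$, each coordinate independently takes heat kernel steps at rate one. A step follows a geodesic with uniform direction and independent length. Using the eigenfunctions of degree one, we see that its squared chord has mean at most $4h^2$, so its mean length is at most $\pi h$. In the same way,
\begin{equation}\label{eq:move}
\e\big(|\omega_i(t)-\omega_i(0)|^2\mid\omega(0)\big)\le4\min(1,h^2t).
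\end{equation}

For $v:\Omega\to\R^N$, let $\nabla v:\Omega\to\R^{3\ell N}$ collect the derivatives of $v$ along the three infinitesimal rotations of each sphere. Let $|\cdot|_1$ be the sum of the absolute values of the coordinates, and put $[v]=(\int_\Omega|v|_1^2)^{1/2}$. The operator $P_t$ contracts $[\cdot]$. It commutes with rotations, and hence with $\nabla$.

\paragraph{An interpolation inequality.}
Let $\Theta:\Omega\to\R^N$ be smooth. We sum its increments over the steps of the process and integrate along each geodesic. Every point of such a geodesic is uniformly distributed, so
\[
\e|\Theta(\omega(t))-\Theta(\omega(0))|_1\le\pi ht\int_\Omega|\nabla\Theta|_1.
\]
By smoothing, this extends to Lipschitz $\Theta$. We apply it to $\Theta=|v|_1v$, which satisfies $|\nabla\Theta|_1\le2|v|_1|\nabla v|_1$.

In any normed space, $|y-z|^2\le4\delta$ with $\delta=\big||y|y-|z|z\big|$. Indeed, if $|y|\ge|z|$, then $\delta\ge|y|^2-|z|^2\ge|z|(|y|-|z|)$. Hence $|y||y-z|\le2\delta$, while $|y-z|\le2|y|$. By the inequalities of Jensen and Cauchy--Schwarz we obtain
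\begin{equation}\label{eq:interp}
[(1-P_t)v]^2\le\e|v(\omega(t))-v(\omega(0))|_1^2\le8\pi ht\,[v]\,[\nabla v].
\end{equation}

\paragraph{Derivatives of order $q$.}
Consider a component of $\nabla^qF$ that differentiates on the spheres $i_1,\dots,i_q$. It is a sum of terms $c_\alpha(\omega)\partial^\alpha f(x)$ with $|\alpha|\le q$ and $\supp\alpha=\{i_1,\dots,i_q\}$. The coefficient $c_\alpha$ depends only on these spheres, and it is bounded and Lipschitz with constant $C$. A given $\alpha$ occurs in at most $(3q)^q$ components.

Let $x=x(\omega)$ and $x'=x(\omega')$. Expand $\partial^\alpha f(x')-\partial^\alpha f(x)$ at $x$ by Taylor's formula, up to the derivatives of $f$ of order $q$. A multi-index of length at most $q$ dominates at most $2^q$ others, and $|x_i'-x_i|\le1$. The integral remainders therefore sum to at most $C|x'-x|^\beta$, and
\[
|\nabla^qF(\omega')-\nabla^qF(\omega)|_1\le C|x'-x|^\beta+C\sum_{|\alpha|\le q}|\partial^\alpha f(x)|\sum_{i\in\supp\alpha}|\omega_i'-\omega_i|.
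\]
Take $\omega=\omega(0)$ and $\omega'=\omega(t)$, and apply Minkowski's inequality conditionally on $\omega(0)$. By~\eqref{eq:lower} and~\eqref{eq:move},
\begin{equation}\label{eq:top}
[(1-P_t)\nabla^qF]\le C(\ell h^2t)^{\beta/2}.
\end{equation}

\paragraph{Descent to order zero.}
Put $Q_t=(1-P_t)^{q+1}$ and, for $0\le j\le q$,
\[
b_j=q-j+\beta/2,\qquad S_j=\sup_{t>0}t^{-b_j}[Q_t\nabla^jF].
\]
Each $S_j$ is finite, because $[Q_tv]\le\min(2,2\ell t)^{q+1}[v]$ and $0<b_j\le q+1/2$. By~\eqref{eq:top}, $S_q\le C(\ell h^2)^{\beta/2}$.

Let $j<q$. Inequality~\eqref{eq:interp} with $v=Q_t\nabla^jF$ gives
\[
[(1-P_t)Q_t\nabla^jF]\le Ct^{b_j}\sqrt{hS_jS_{j+1}}.
\]
Since $Q_{2t}=(1+P_t)^{q+1}Q_t$, we have
\[
Q_t=2^{-q-1}Q_{2t}+\frac12\sum_{i=0}^q\Big(\frac{1+P_t}2\Big)^i(1-P_t)Q_t.
\]
Hence $S_j\le2^{-1/2}S_j+C\sqrt{hS_jS_{j+1}}$, which gives $S_j\le ChS_{j+1}$. By induction,
\[
[Q_tF]\le C\ell^{\beta/2}h^st^{q+\beta/2}.
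\]
Take $t=1/\lambda$, where $\lambda$ is a positive integer. If at least $\lambda$ coordinates of $k$ are at least $1/h$, then $Q_t$ multiplies $\hat f(k)$ by a number bounded below by $c$. Let $k_{(1)}\ge\dots\ge k_{(\ell)}$ be the ordered coordinates. We have proved that, for all $h>0$,
\begin{equation}\label{eq:scale}
\Big(\sum_{k_{(\lambda)}\ge1/h}\hat f(k)^2\Big)^{1/2}\le C\ell^{\beta/2}h^s\lambda^{-q-\beta/2}.
\end{equation}

\paragraph{Conclusion.}
If $\sum_ik_i>\ell K$, then $k_{(1)}\ge K$. So~\eqref{eq:scale} with $\lambda=1$ and $h=1/K$ gives the second bound of the lemma.

For the first bound, let $\lambda$ run over the powers of two in $[1,\ell]$, and put $\mu=\beta/(4s)$. We have $\sum_ik_i\le\sum_\lambda\lambda k_{(\lambda)}$. Therefore $\sum_ik_i>\ell K$ implies that
\[
k_{(\lambda)}\ge(1-2^{-\mu})K(\ell/\lambda)^{1-\mu}
\]
for one such $\lambda$. With this value of $1/h$, the right side of~\eqref{eq:scale} is at most $C\ell^{-q}K^{-s}(\lambda/\ell)^{\beta/4}$, where $C$ now depends on $s$. The sum over $\lambda$ is at most $C\ell^{-q}K^{-s}$, and $\kappa=q$.

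\subsection{Proof of Lemma~\ref{lem:packing}}

Constants are absolute until the last paragraph. For a function $f$, let $f^\flat=\max(-1,\min(f,1))$. Let $\mathcal F$ be the set of symmetric $C^1$ functions $f$ on $\R^\ell$ that vanish outside $\Delta_\ell$ and satisfy
\begin{equation}\label{eq:F}
\|f\|\le2,\qquad|\nabla f|\le A_1\sqrt\ell K,\qquad|\nabla f(x)-\nabla f(y)|\le A_1\sqrt\ell K^2|x-y|,
\end{equation}
where $A_1$ is a large constant. We first show that $\mathcal F$ is large, by showing that it approximates a Gaussian field.

\paragraph{A Gaussian field.}
Let $(e_\nu)$ be the real orthonormal trigonometric basis on $\Delta_\ell$ with frequencies at most $K$ in each variable. It has $N=(2K+1)^\ell$ elements. Put $g=N^{-1/2}\sum_\nu Z_\nu e_\nu$, with independent standard normal $Z_\nu$. The covariance of $g$ is $\e\cos\langle\xi,x-y\rangle$, where $\xi$ is uniform on $2\pi\{-K,\dots,K\}^\ell$.

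We have $\e\langle\xi,v\rangle^8\le CK^8|v|^8$. Hence $\e|\nabla g(x)|^2\le C\ell K^2$ and, for $|v|,|v'|\le1$,
\[
\e\big(\partial_v^2g(y)-\partial_{v'}^2g(y')\big)^2\le CK^4\big(|v-v'|^2+K^2|y-y'|^2\big).
\]
We compare with the process $CK^2(\langle v,Z'\rangle+K\langle y-x,Z''\rangle)$, where $Z',Z''$ are independent standard Gaussian vectors of $\R^\ell$. The Sudakov--Fernique inequality gives $\e\sup_{|y-x|\le1/K}\|\nabla^2g(y)\|_\op\le C\sqrt\ell K^2$. By Taylor's formula,
\[
\Xi(x)=\sup_{|y-x|\le1/K}\Big(|g(y)|+\frac{|\nabla g(y)|}K+\frac{\|\nabla^2g(y)\|_\op}{K^2}\Big)
\]
satisfies $\e\,\Xi(x)\le C\sqrt\ell$.

Let $x^\uparrow$ be the increasing rearrangement of $x$, and put $\bar g(x)=g(x^\uparrow)$. Let $G$ be the set of $x\in\Delta_\ell$ such that $\Xi(x^\uparrow)\le A_0\sqrt\ell$ and the points $0,x_1,\dots,x_\ell,1$ are at mutual distances at least $3/K$. The mean volume of $\Delta_\ell\setminus G$ is at most $C/A_0+6\ell^2/K$. This is at most $1/256$ if $A_0$ and $K/\ell^2$ are large enough. Also $\e\|\bar g\|^2=1$. Thus, with probability at least $1/2$,
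\begin{equation}\label{eq:good}
\operatorname{vol}(\Delta_\ell\setminus G)\le1/64\qquad\text{and}\qquad\|\bar g\|\le2.
\end{equation}

\paragraph{A cutoff.}
We use the regularization of \citet{LL}. If $u$ is bounded and $1$-Lipschitz on $\R^\ell$, then
\[
u_t(x)=\sup_z\inf_y\Big\{u(y)+\frac{|z-y|^2}{2t}-\frac{|z-x|^2}t\Big\}
\]
is $1$-Lipschitz, has a $(2/t)$-Lipschitz gradient, and satisfies $u-t/2\le u_t\le u$.

Assume~\eqref{eq:good}. Take $u=\min(1,\operatorname{dist}(\cdot,G))$ and $t=1/(2K)$. Put $\chi=\chi_0(Ku_t)$, where $\chi_0:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Then $\chi$ is symmetric, equals $1$ on $G$, and vanishes at distance at least $3/(4K)$ from $G$. Its gradient is bounded by $CK$ and is $CK^2$-Lipschitz.

A ball of radius $1/K$ centered in $G$ lies inside the cube. On such a ball, $\bar g$ is $g$ composed with a fixed permutation. By Leibniz's rule, $f=\chi\bar g$ belongs to $\mathcal F$ when $A_1=CA_0$. Moreover $|f^\flat-\bar g^\flat|\le\1_{\Delta_\ell\setminus G}$, so $\|f^\flat-\bar g^\flat\|\le1/8$.

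\paragraph{Counting.}
Let $f_1,\dots,f_J$ be a maximal family in $\mathcal F$ such that the $f_i^\flat$ are at mutual distances at least $1/8$. It is finite by compactness. By the previous step, $\min_i\|\bar g^\flat-f_i^\flat\|\le1/4$ with probability at least $1/2$.

For a fixed $i$, the norm $\|\bar g^\flat-f_i^\flat\|$ is a $\sqrt{\ell!/N}$-Lipschitz function of $(Z_\nu)$. It dominates the $L^1$ norm, and each $\bar g(x)$ is standard normal, so its mean is at least $\e\min(|Z_1|,1)\ge1/2$. By Gaussian concentration, it is at most $1/4$ with probability at most $\exp(-N/(32\,\ell!))$. Therefore
\[
\log J\ge\frac N{32\,\ell!}-\log2\ge\frac{K^\ell}{64\,\ell!}.
\]

\paragraph{Hölder regularity.}
If $s\le1$, take $\cG=\{f_i^\flat\}$. Indeed,
\[
|f_i^\flat(x)-f_i^\flat(y)|\le\min(2,A_1\sqrt\ell K|x-y|)\le C\ell^{s/2}K^s|x-y|^s.
\]

If $s>1$, let $\cG$ consist of the restrictions to $\Delta_\ell$ of the functions $f_i^\circ(x)=\e f_i(x+hZ')$, where $h=1/(32A_1\sqrt\ell K)$. By Plancherel's theorem, $\|f_i^\circ-f_i\|\le h\|\nabla f_i\|\le1/32$. Since $\|f_i-f_j\|\ge\|f_i^\flat-f_j^\flat\|$, these symmetric functions are $1/16$-separated. Their norm is at most $2$.

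For a bounded map $\phi:\R^\ell\to\R^\ell$, Gaussian integration by parts and Bessel's inequality for the Hermite polynomials give
\[
\sum_{|\alpha|=q-1}|\partial^\alpha\e\phi(x+hZ')|^2\le(q-1)!\,h^{-2(q-1)}\sup|\phi|^2.
\]
Fix $x,y$ and take $\phi=\nabla f_i-\nabla f_i(\cdot+y-x)$. By~\eqref{eq:F}, $\sup|\phi|\le2A_1\sqrt\ell K(K|x-y|)^\beta$. There are at most $\ell^q$ multi-indices of length $q$, so the Cauchy--Schwarz inequality yields
\[
\sum_{|\alpha|=q}|\partial^\alpha f_i^\circ(x)-\partial^\alpha f_i^\circ(y)|\le C\ell^{q/2}(\sqrt\ell K)^q(K|x-y|)^\beta=C\ell^qK^s|x-y|^\beta,
\]
with $C$ depending only on $q$. This proves the lemma.

{\small
\begin{thebibliography}{99}

\bibitem[Bayer and Kellermann(2026)]{BaK}
C.~Bayer and J.~Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.

\bibitem[Bertin and Klutchnikoff(2019)]{BK}
K.~Bertin and N.~Klutchnikoff. Adaptive regression with Brownian path covariate. arXiv:1907.11284, 2019.

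\bibitem[Bousquet(2002)]{Bou}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem[Cadre et~al.(2017)]{CKM}
B.~Cadre, N.~Klutchnikoff and G.~Massiot. Minimax regression estimation for Poisson coprocess. \emph{ESAIM Probab. Stat.}, 21:138--158, 2017.

\bibitem[Cadre and Truquet(2015)]{CT}
B.~Cadre and L.~Truquet. Nonparametric regression estimation onto a Poisson point process covariate. \emph{ESAIM Probab. Stat.}, 19:251--267, 2015.

\bibitem[Cai(1999)]{Cai}
T.~T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.}, 27:898--924, 1999.

\bibitem[Cand\`es and Tao(2007)]{CaT}
E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351, 2007.

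\bibitem[Chagny and Roche(2016)]{CR}
G.~Chagny and A.~Roche. Adaptive estimation in the functional nonparametric regression model. \emph{J. Multivariate Anal.}, 146:105--118, 2016.

\bibitem[De and Servedio(2014)]{DS}
A.~De and R.~A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{Proc. 46th ACM Symposium on Theory of Computing}, 2014.

\bibitem[Donoho et~al.(1995)]{DJKP}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. Ser. B}, 57:301--369, 1995.

\bibitem[Ferraty and Vieu(2006)]{FV}
F.~Ferraty and P.~Vieu. \emph{Nonparametric Functional Data Analysis}. Springer, 2006.

\bibitem[Horvath et~al.(2026)]{HSSWZ}
B.~Horvath, W.~Su, W.~Su, B.~Wang and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

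\bibitem[Lasry and Lions(1986)]{LL}
J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem[Lata{\l}a(2006)]{Lat}
R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34:2315--2331, 2006.

\bibitem[Ledoux(2003)]{Led}
M.~Ledoux. On improved Sobolev embedding theorems. \emph{Math. Res. Lett.}, 10:659--669, 2003.

\bibitem[Nourdin and Peccati(2012)]{NP}
I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Nualart and Peccati(2005)]{NuP}
D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33:177--193, 2005.

\bibitem[Tropp(2012)]{Tro}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Tsybakov(2009)]{Tsy}
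A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
}

\end{document}
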